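\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{{\bf E}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cH}{{\cal H}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\fp}{{\rm fp}}
\newcommand{\one}{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}\rule{6pt}{6pt}\bigskip}

\title{Learned Bloom Filters in One Pass, \\ and the Price of Not Keeping the Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learned Bloom filter saves space by fitting a model to its keys. When
later keys look different from earlier ones, the standard remedy is to
retrain and rebuild, which requires a copy of the set that the filter was
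meant to replace. We show that this copy is unnecessary, and we determine
the exact asymptotic cost of doing without it. (1) For any class of
classifiers with short descriptions, we give a filter that sees each key once,
in an arbitrary order, and learns as it goes. It never has false negatives,
and it meets its target false positive rate at all times. (2) Its final size,
models included, exceeds that of the best sandwiched or partitioned learned
Bloom filter chosen in hindsight by at most $\log_2 e+o(1)\approx 1.44$ bits
per key. (3) The constant $\log_2 e$ is optimal among all data structures that
use the classifiers and their training algorithm as black boxes, even those
with enough working memory to hold a small constant fraction of the keys.
\end{abstract}

\section{Introduction}

Kraska et al.\ \cite{Kraska} proposed placing a trained classifier in front of
a Bloom filter. Mitzenmacher \cite{Mitz} gave a model for analyzing such
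{\em learned Bloom filters} and improved them by sandwiching. Later work showed
how to make the best use of a given model \cite{AdaBF,PLBF,Daisy}. In all of
these analyses, the model is in hand before the first key is stored.

An ordinary Bloom filter needs no such preparation. One inserts keys as they
come and then throws them away. A learned Bloom filter can also accept new
keys, but if they drift away from the training data, its advantage
disappears. One cannot simply swap in a new model, because the keys that the
old model accepted were never stored, and they would become false negatives.
As observed in \cite[Section 3.3]{Mitz}, re-learning calls for keeping the key
set somewhere. This raises a basic question. Can a filter learn from its own
stream of insertions, without keeping the keys, and still do about as well as
if it had known the right model from the start?

The obvious attempt is to buffer the $m$ keys in $T$ batches and build a
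separate learned filter for each. A query must then consult all $T$ filters,
so each needs a false positive rate $T$ times smaller. This costs $\log_2 T$
extra bits per key. With 1000-bit keys and a buffer of $m$ bits, the loss is
about ten bits per key, which is the entire size of a typical filter.

We show that the right answer is a universal constant. Let $\OPT$ be the
number of bits used by the best learned Bloom filter for the final key set.
This benchmark chooses its model, thresholds and bit allocation in hindsight,
uses ideal component filters, and does not pay for its model. Our results hold
once $m$ exceeds the description length of a classifier by a polylogarithmic
factor, and they are as follows.
\begin{enumerate}
\item[(1)] There is a one-pass filter that answers queries throughout the
stream and ends with at most $\OPT+(\log_2 e+o(1))m$ bits, for every sequence
of keys (Theorem~\ref{thm:upper}).
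\item[(2)] When the benchmark has a large initial filter, as an optimized
sandwich does at small false positive rates, the same bound can be met as a
fixed memory budget that is never exceeded (Theorem~\ref{thm:fixed}).
\item[(3)] No black-box one-pass filter achieves a constant smaller than
$\log_2 e$, even with $\Omega(m\log|U|)$ bits of working memory, where $U$ is
the universe (Theorem~\ref{thm:lower}).
\end{enumerate}
Here ``black-box'' means that the filter may evaluate classifiers and train
them on any loss function, but may not examine a sizable part of the class.
We make no assumption about how it represents its keys.

We briefly describe the ideas. The construction is a sandwich with many thin
layers, in which the model decides how many layers each query must pass. The
model may change, but only so as to excuse queries from layers, so old keys
remain valid. Each batch of keys receives its share of the false positive
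budget. Using boosting, it spreads that share over the universe so that no
classifier finds a region where the batch is underfunded. A rent-or-buy
argument then bounds the loss in each layer, and the losses sum to $\log_2 e$
bits per key. For the lower bound, we prove that a key that has been
compressed cannot profit from a classifier discovered afterwards. We then
reveal a nested sequence of classifiers slowly enough that the typical key
misses out on $\log_2 e$ bits.

\section{Review: Learned Bloom Filters}

We follow the framework of \cite{Mitz}. Throughout, $\log$ is base 2 and hash
functions are fully random.

\subsection{Definition of the Data Structure}

We have distinct keys $x_1,\ldots,x_m$ from a finite universe $U$, and a
distribution $\cD$ on $U$ from which negative queries are drawn. A
{\em classifier} is a subset of $U$, such as the set on which a neural network
exceeds a threshold. A {\em class} $\cH$ assigns a classifier to each
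$\zeta$-bit name, where $\zeta\ge1$. By convention the first name denotes
$\emptyset$, and some name denotes $U$.

An ideal filter with false positive probability $\theta$ uses $\log(1/\theta)$
bits per key \cite{Carter}. In the notation of \cite{Mitz}, this is the case
$\alpha=1/2$. A learned Bloom filter uses its model to give different elements
different values of $\theta$, so we can describe it by a single function.

\begin{definition}
\label{def:opt}
A {\em rate function} is a map $g:U\to(0,1]$ such that $\{y:g(y)>\theta\}\in\cH$
for every $\theta$. Its {\em cost} is $\sum_{t=1}^m\log(1/g(x_t))$. For a
target false positive rate $\epsilon$, let $\OPT$ be the infimum of the cost
over rate functions with $\E_{\cD}[g]\le\epsilon$. Let $\OPT_\delta$ be the
same infimum under the added constraint that $g\le\delta$ everywhere.
\end{definition}

For example, consider a sandwich with $b_1m$ bits in its initial filter,
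$b_2m$ bits in its backup filter, and a classifier $h$ that misses $F_nm$ keys.
It has $g=2^{-b_1}$ on $h$ and $g=2^{-b_1-b_2/F_n}$ elsewhere. Its cost is
$(b_1+b_2)m$, and $\E_\cD[g]$ is the false positive rate computed in
\cite{Mitz}. The original structure of \cite{Kraska} has $b_1=0$. The
structures of \cite{AdaBF,PLBF} use several thresholds, and so give rate
functions with several values. (If the rates are not monotone in the score,
we let $\cH$ contain unions of score intervals.) The constraint $g\le\delta$
corresponds to an initial filter with at least $\log(1/\delta)$ bits per key.
Since $g\equiv\epsilon$ is allowed, we always have
$\OPT\le m\log(1/\epsilon)$.

\subsection{Insertions and Their Limitations}

Vaidya et al.\ \cite{PLBF} optimize the rates for a static set and a given
model, and express the savings as a Kullback--Leibler divergence. The Daisy
Bloom filter \cite{Daisy}, which builds on weighted Bloom filters
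\cite{Bruck}, supports insertions and comes with a lower bound. It assumes
that keys are independent draws from a distribution known in advance.

Several proposals address changing key sets. Stable learned Bloom filters
\cite{Stable} keep the false positive rate bounded on a stream, but allow false
negatives. Bhattacharya, Bedathur and Bagchi \cite{Incremental} adapt either
the classifier or the backup filter as keys arrive. A recent experimental
study \cite{Sabale} finds that learned filters still lack guarantees under
dynamic workloads. We know of no earlier structure that comes within a
constant number of bits per key of the best model in hindsight, and of no
earlier lower bound for this task.

Without learning, the cost of updates is better understood. Insertions force
an overhead of $\Omega(m)$ bits at constant $\epsilon$ \cite{LP}, but the
overhead is $o(m)$ as $\epsilon\to0$ \cite{KW}. When deletions are also
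allowed, it is $(\log e-o(1))m$ \cite{KLZ}. Although we obtain the same
constant, our setting has no deletions, and the overhead comes entirely from
not knowing the model.

\section{Online Learned Bloom Filters}

\subsection{Definition of the Model}

As in \cite{Mitz}, we treat the machine learning component as an oracle. Since
our filters do their own training, we use an optimization oracle of the kind
studied in online learning \cite{HK}.

\begin{definition}
\label{def:online}
An {\em online filter} knows $U,\cD,m,\epsilon$ and $\zeta$, and has a free
random tape. Its memory is a bit string, whose length we measure between
operations. The $t$th insertion maps $t$, $x_t$ and the memory to a new memory.
A query reads the memory and accepts or rejects.

The filter accesses $\cH$ by {\em inspections}. In an inspection it supplies
either a name or an arbitrary real-valued loss function on subsets of $U$. It
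receives the named classifier, or the first classifier of minimum loss,
together with its name.

The filter has {\em false positive rate} $\epsilon$ if, for every class and
every sequence of distinct keys, the following hold after every insertion. All
keys inserted so far are accepted, and the $\cD$-measure of the other accepted
elements is at most $\epsilon$ in expectation over the tape.
\end{definition}

When we count inspections, we count only those made during insertions.
Arbitrary losses, and answers that reveal a whole set, are allowed in order to
strengthen the lower bound. Our construction needs only to evaluate
classifiers and to solve weighted binary classification problems.

\subsection{The Layered Structure}
\label{sec:structure}

Let $\gamma,\epsilon\in(0,1/2]$, where $\gamma$ is the slack we will tolerate
in bits per key. We assume that
\begin{equation}
\label{eq:size}
m\ \ge\ \zeta\left(\gamma^{-1}\log(|U|/\epsilon)\right)^{C}
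\end{equation}
for a sufficiently large absolute constant $C$. Set
\[
\rho=e^{-\gamma},\qquad \epsilon'=e^{-5\gamma}\epsilon,\qquad
L=\left\lceil\gamma^{-1}\ln\frac1{\gamma\epsilon'}\right\rceil,\qquad
\beta=\frac1L,\qquad T=\lceil\gamma^{-1}\log|U|\rceil .
\]

For now, think of the structure as a sequence of $L$ very porous filters,
called {\em layers}. Each lets a non-key through with probability $\rho$ and
costs $\log(1/\rho)$ bits for each key it holds. We explain how to store the
layers in Section~\ref{sec:store}.

We divide the stream into $T$ consecutive batches, whose sizes
$n_1,\ldots,n_T$ differ by at most one. The current batch is held exactly, in
a buffer of $O(\gamma m)$ bits. The learned function starts as
$f_0\equiv\gamma\epsilon'$. When batch $j$ is complete, we compute a function
$p_j>0$ with $\E_\cD[p_j]\le1$, and set
\begin{equation}
\label{eq:update}
f_j=f_{j-1}+w_jp_j,\qquad\mbox{where } w_j=\epsilon' n_j/m .
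\end{equation}
The {\em depth} $\ell_j(y)$ of an element $y$ is the number of integers
$i\ge1$ with $f_j(y)\le\rho^i$. It is at most $L$. Each key $x$ of batch $j$ is
placed in layers $1,\ldots,\ell_j(x)$, and the buffer is emptied. Until the
next batch is complete, a query $y$ is accepted if it is in the buffer or
passes layers $1,\ldots,\ell_j(y)$.

Two properties hold however the $p_j$ are chosen. First, depths never
increase, so a key is only ever tested against layers that hold it. Hence
there are no false negatives. Second, $f_j(y)>\rho^{\ell_j(y)+1}$, and so
\begin{equation}
\label{eq:fpr}
\E_{y\sim\cD}\left[\rho^{\ell_j(y)}\right]\le e^{\gamma}\,\E_\cD[f_j]
\le e^\gamma(1+\gamma)\epsilon'\le e^{2\gamma}\epsilon' .
\end{equation}
Thus the quality of the learning affects only the space.

\subsection{Learning from a Batch}

If each batch came from a known distribution, we would take $p_j$ to be its
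density with respect to $\cD$. Our keys are arbitrary, so we instead construct
a density that imitates the batch as far as the classifiers can tell. The
method is the boosting argument behind the regularity lemma of Trevisan,
Tulsiani and Vadhan \cite{TTV}. As in multicalibration \cite{Multi}, the tests
involve level sets of the function being built.

\begin{lemma}
\label{lem:boost}
Let $X\subseteq U$ be nonempty, let $f\ge0$, and let $w\in(0,1)$. There is a
function $p>0$ with $\E_\cD[p]\le1$ such that every set of the form
\[
S=\{y\in h: f(y)+wp(y)\le\rho^i\},\qquad h\in\cH,\quad 1\le i\le L,
\]
satisfies
\begin{equation}
\label{eq:fool}
|X\cap S|/|X|\ \le\ \E_\cD[p\one_S]+\beta .
\end{equation}
It can be found with at most $4\beta^{-2}\ln(e/w)$ updates. Given $f$, $w$ and
$|X|$, each update is described by a name, a layer, and an integer at most
$|X|$.
\end{lemma}

\begin{proof}
Let $\eta=\beta/2$, and start with $p\equiv1$. Suppose some $S$, defined using
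the current $p$, violates (\ref{eq:fool}). Write $a=|X\cap S|/|X|$ and
$b=\E_\cD[p\one_S]$, so that $a>b+2\eta$. Replace $p$ by
\[
p'=p\cdot\exp\big(\eta(\one_S-a+\eta)\big).
\]
This update is determined by $h$, $i$ and $|X\cap S|$.

The bound on the mean is preserved. Using $e^\eta-1\le\eta+\eta^2$ and
$b\le1$,
\[
\E_\cD[p']\le e^{-\eta(a-\eta)}\big(1+(e^\eta-1)b\big)
\le e^{-\eta(a-\eta)+\eta(b+\eta)}\le1 .
\]
Also, $p\le e/w$ throughout. Indeed, the update decreases $p$ outside $S$. On
$S$ we have $p\le1/w$, and the update multiplies $p$ by at most $e$.

Finally, each update increases the average of $\ln p$ over $X$ by exactly
$\eta^2$. This average starts at $0$ and never exceeds $\ln(e/w)$, which bounds
the number of updates.
\end{proof}

For a fixed layer $i$, finding the most violated $S$ is an ordinary training
problem. We restrict to the region $f+wp\le\rho^i$, take the batch as the
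positive examples, and take $\cD$ weighted by $p$ as the negative examples. So
$L$ training calls either produce an update or show that none is needed.

We obtain $p_j$ by applying Lemma~\ref{lem:boost} to batch $j$, with
$f=f_{j-1}$ and $w=w_j\ge\epsilon'/(2T)$. We store $f_j$ as the list of all
updates made so far. This takes
$O(TL^2\log(T/\epsilon)\,(\zeta+\log(mL)))$ bits, which is at most $\gamma m$
by (\ref{eq:size}) and $m\le|U|$. Likewise, (\ref{eq:size}) ensures that the
training calls, together with one inspection of each stored classifier per
batch, number at most $m$.

\subsection{Analyzing the Layers}

Write $d_t=\ell_j(x_t)$ for the depth at which a key $x_t$ of batch $j$ is
stored. We call $d_t\log(1/\rho)$ the {\em weight} of the key. The next lemma
is the heart of the upper bound.

\begin{lemma}
\label{lem:weight}
The total weight of the keys is at most $\OPT+(\log e+O(\gamma))m$.
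\end{lemma}

\begin{proof}
We first show that for every $h\in\cH$ and every layer $i$,
\begin{equation}
\label{eq:rent}
|\{t: x_t\in h,\ d_t\ge i\}|\ \le\ \frac{m}{\epsilon'}\,\rho^i\,\cD(h)+\beta m .
\end{equation}
By (\ref{eq:update}), $n_jp_j=(m/\epsilon')(f_j-f_{j-1})$. Multiplying
(\ref{eq:fool}) by $n_j$ and summing over the batches therefore bounds the left
side of (\ref{eq:rent}) by
\[
\frac m{\epsilon'}\,\E_{y\sim\cD}\Big[\one_h(y)
\sum_{j:\,f_j(y)\le\rho^i}\big(f_j(y)-f_{j-1}(y)\big)\Big]+\beta m .
\]
Since $f_j(y)$ increases with $j$, the inner sum telescopes to at most
$\rho^i$. This proves (\ref{eq:rent}).

Now let $g$ be any rate function with $\E_\cD[g]\le\epsilon$. Applying
(\ref{eq:rent}) with $h=\{g>\rho^i\}$ gives
\begin{equation}
\label{eq:layer}
|\{t:d_t\ge i\}|\ \le\ |\{t:g(x_t)\le\rho^i\}|
+\frac m{\epsilon'}\,\rho^i\,\cD(g>\rho^i)+\beta m .
\end{equation}
We multiply by $\gamma$ and sum over $i=1,\ldots,L$. A key $x$ has
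$g(x)\le\rho^i$ for at most $\gamma^{-1}\ln(1/g(x))$ values of $i$. For every
$y$,
\[
\gamma\sum_{i:\,\rho^i<g(y)}\rho^i\le\frac{\gamma}{1-\rho}\,g(y)\le e^\gamma g(y).
\]
Hence
\[
\gamma\sum_t d_t\ \le\ \sum_t\ln\frac1{g(x_t)}
+\frac{m}{\epsilon'}\,e^\gamma\epsilon+\gamma L\beta m
\ =\ \sum_t\ln\frac1{g(x_t)}+(e^{6\gamma}+\gamma)m .
\]
Multiplying by $\log e$ gives the result.
\end{proof}

One can read (\ref{eq:rent}) as a rent-or-buy guarantee, in the sense of
\cite{Karlin}. In layer $i$, we pay rent for each key of $h$ that we store. The
benchmark can instead buy $h$, exempting it from the layer, and it pays with
false positives in proportion to $\rho^i\cD(h)$. Inequality (\ref{eq:rent})
says that our rent never much exceeds the purchase price, for all classifiers
and all layers at once. The benchmark's purchases must fit in its false
positive budget, which at our exchange rate is worth $m\log e$ bits.

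\section{Size of the Online Filter}
\label{sec:store}

It remains to store the layers in about as many bits as their weight. We cannot
build an ideal filter for each layer directly, because the keys are gone by the
time the contents of the layer are known. We therefore keep fingerprints of
varying lengths, as in \cite{PSW}, and convert them into static filters later,
as in \cite{KW}.

\subsection{Storing the Layers}

Hash each element $x$ to an infinite random bit string. Let $\fp_i(x)$ be its
prefix of length
\[
k_i=\left\lceil\log\frac{m(i+1)^2}{\gamma\rho^i}\right\rceil .
\]
A key $x$ stored at depth $d\ge1$ has the {\em record} $(d,\fp_d(x))$. A key of
depth $0$ needs no record. A collection of records determines, for each $i$,
the set $P_i$ of strings $\fp_i(x)$ over its keys of depth at least $i$. Depths
do not depend on the hash function, so for a non-key $y$,
\begin{equation}
\label{eq:collide}
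\Pr(\fp_i(y)\in P_i)\le m2^{-k_i}\le\gamma\rho^i/(i+1)^2 .
\end{equation}

We use two representations. In both, a query of current depth $0$ is accepted.

An {\em open table} stores the records themselves, so more can be added. It
accepts a query $y$ of current depth $i\ge1$ if $\fp_i(y)\in P_i$.

A {\em sealed table} is computed from an open table by the standard search
for a good seed. For each layer $i$, the random tape provides an independent
sequence of random subsets of $\{0,1\}^{k_i}$, each containing every string
independently with probability $\rho$. We store the index $\sigma_i$ of the
first subset that contains $P_i$. A query $y$ passes layer $i$ if $\fp_i(y)$
lies in that subset, and it is accepted if it passes every layer up to its
current depth. If $\sigma_i>2m\rho^{-|P_i|}$, we instead mark the layer as
passing everything.

Neither representation rejects one of its keys when that key is queried at or
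below the depth at which it was stored.

\begin{lemma}
\label{lem:store}
Consider $k\le m$ records, with depths $d_1,\ldots,d_k$ and total weight
$\Phi$.
\begin{enumerate}
\item[(a)] The open table takes
$\Phi+k\log(3em/k)+O\big(\log m+\sum_t\log((d_t+1)/\gamma)\big)$ bits. It
accepts a non-key of depth $i\ge1$ with probability at most $\gamma\rho^i$.
\item[(b)] The sealed table takes $\Phi+O(L\log m)$ bits. It accepts a non-key
of depth $i$ with probability at most $(1+\gamma)\rho^i+\gamma\epsilon'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), sort the records by their first $\lceil\log m\rceil$ hash bits. The
multiset of these prefixes takes
$\log\binom{2m+k}{k}+O(\log m)\le k\log(3em/k)+O(\log m)$ bits. For each record
we then write $d_t$ in a prefix-free code, followed by the remaining hash
bits. This takes $d_t\log(1/\rho)+O(\log((d_t+1)/\gamma))$ bits. The
probability bound is (\ref{eq:collide}).

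For (b), layer $i$ takes $|P_i|\log(1/\rho)+O(\log m)$ bits, and
$\sum_i|P_i|\le\sum_td_t$. Given the records, $\sigma_i$ is geometric with mean
$\rho^{-|P_i|}$. So some layer is marked with probability at most
$Le^{1-2m}\le\gamma\epsilon'$. It remains to analyze the table without marks.

Let $J$ be the number of layers $i'\le i$ with $\fp_{i'}(y)\in P_{i'}$. These
layers form an initial segment. Given the fingerprints, $y$ passes each of the
other layers independently with probability $\rho$, because the choice of
$\sigma_{i'}$ does not depend on strings outside $P_{i'}$. By
(\ref{eq:collide}), $y$ is accepted with probability
\[
\E[\rho^{i-J}]\le\rho^i\Big(1+\sum_{l\ge1}\rho^{-l}\Pr(J\ge l)\Big)
\le\rho^i\Big(1+\sum_{l\ge1}\frac\gamma{(l+1)^2}\Big)\le(1+\gamma)\rho^i .
\]
\end{proof}

\begin{theorem}
\label{thm:upper}
Under assumption (\ref{eq:size}), there is an online filter with false positive
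rate $\epsilon$ that makes at most $m$ inspections and has the following size
for every class and every key sequence. After the last insertion it occupies at
most
\[
\OPT+(\log e+\gamma)\,m
\]
bits. At all earlier times it occupies at most
$\OPT+O\big(m\log((2+\OPT/m)/\gamma)\big)$ bits.
\end{theorem}

\begin{proof}
Run the structure of Section~\ref{sec:structure} with an open table, and seal
the table at the last insertion. By Lemma~\ref{lem:store}, at any time a
non-key of depth $i$ is accepted with probability at most
$(1+2\gamma)\rho^i+\gamma\epsilon'$. This bound would hold even if we consulted
one table of each kind. By (\ref{eq:fpr}), the false positive rate is at most
\begin{equation}
\label{eq:total}
(1+2\gamma)e^{2\gamma}\epsilon'+\gamma\epsilon'\le e^{5\gamma}\epsilon'=\epsilon .
\end{equation}

The buffer, the learned function, and the $O(L\log m)$ term together take
$O(\gamma m)$ bits. Lemmas~\ref{lem:weight} and~\ref{lem:store}(b) thus give a
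final size of $\OPT+(\log e+O(\gamma))m$. For the open table, concavity gives
$\sum_t\log(d_t+1)\le m\log(1+\Phi/(\gamma m))$, and the second bound follows
from Lemmas~\ref{lem:weight} and~\ref{lem:store}(a). Finally we divide $\gamma$
by an absolute constant, which only changes $C$.
\end{proof}

\subsection{A Fixed Memory Budget}

Before sealing, the overhead per key in Theorem~\ref{thm:upper} is logarithmic
in the benchmark's bits per key. We can remove this overhead when the benchmark
has a large initial filter. This case is natural in view of the finding in
\cite{Mitz} that, past a fixed point, every additional bit should go to the
initial filter. The idea of converting to a static structure shortly before
memory runs out is due to Kuszmaul and Walzer \cite{KW}.

\begin{theorem}
\label{thm:fixed}
Assume (\ref{eq:size}), and let $\delta\ge\epsilon$ satisfy
$\log(1/\delta)\ge C\gamma^{-1}\log^2(\gamma^{-1}\log(1/\epsilon))$. For every
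$s$ there is an online filter with false positive rate $\epsilon$, making at
most $m$ inspections, that never occupies more than $s+(\log e+\gamma)m$ bits
on any instance with $\OPT_\delta\le s$.
\end{theorem}

\begin{proof}
Let $i_0=\lfloor\gamma^{-1}\ln(1/\delta)\rfloor\le L$, and replace every depth
$\ell_j(y)$ by $\max(\ell_j(y),i_0)$. Depths still never increase, and
(\ref{eq:fpr}) still holds. If $g\le\delta$, then (\ref{eq:layer}) is unchanged
for $i>i_0$, and it is trivial for $i\le i_0$ because its first term on the
right is $m$. So the total weight is at most a known quantity
$s'=s+(\log e+O(\gamma))m$.

Let $\Lambda=\log(L/\gamma)=O(\log(\gamma^{-1}\log(1/\epsilon)))$. By
Lemma~\ref{lem:store}(a), the size of an open table exceeds its weight by at
most $c_1m\Lambda$, for an absolute constant $c_1$. We add records to an open
table for as long as its weight stays at most $s'-c_1m\Lambda$. At the first
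record that does not fit, we seal the table. That record and all later ones go
into a second open table. A query is accepted if the buffer or either table
accepts it, so (\ref{eq:total}) applies.

The second table has weight at most
$c_1m\Lambda+L\log(1/\rho)=O(m\Lambda)$. Each of its records has weight at
least $\log(1/\delta)-1$. By the assumption on $\delta$, it therefore has
$k\le\gamma m/\Lambda$ records. Its size exceeds its weight by
$k\log(3em/k)+O(k\Lambda+\log m)=O(\gamma m)$. Hence the memory never exceeds
$s'+O(\gamma m)$, and we rescale $\gamma$ as before.
\end{proof}

\subsection{Additional Online Filter Benefits and Limitations}
\label{sec:additional}

To put the constant in context, consider the classifier with $F_p=0.01$ and
$F_n=0.5$ that serves as the running example in \cite{Mitz}. At small
$\epsilon$, an ideal optimized sandwich with this classifier saves about $2.33$
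bits per key. Asymptotically our filter keeps at least $0.88$ of these bits,
without being told the classifier and whatever the order of the keys. For
$F_p=0.001$ and $F_n=0.1$, it keeps more than $7$ of about $8.5$ bits.

The $\log e$ term is not caused by the storage scheme. A filter that is given
$g$ in advance can use the fixed function $f=e^{-5\gamma}(g+\gamma\epsilon)$,
whose depths are described by at most $L$ classifiers. By
Lemma~\ref{lem:store}, it ends within $O(\gamma m)$ bits of the cost of $g$.

Samples from $\cD$ can replace exact knowledge of it. We use $\cD$ only to
test (\ref{eq:fool}), where $p\one_S$ lies in $[0,1/w]$ and has mean at most
$1$. By Bernstein's inequality, $O((\zeta+\log m)/(w\beta^2))$ fresh samples per
round estimate all of these means to within $\beta/2$, with total failure
probability at most $1/m$. If we update only when the estimated violation
exceeds $3\beta/2$, then Lemma~\ref{lem:boost} holds with $2\beta$ in
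(\ref{eq:fool}). This affects only the $O(\gamma)$ terms. The samples fit in
$\gamma m$ bits if the right side of (\ref{eq:size}) is multiplied by
$1/\epsilon$.

Our guarantee concerns drift in the keys. As with every learned Bloom filter,
the false positive rate refers to a fixed query distribution, and the cautions
in \cite{Mitz} about that assumption still apply. We have also not optimized
running time or the exponent in (\ref{eq:size}). In particular, sealing is
described above as an exhaustive search.

\section{The Price of Not Keeping the Keys}

We now show that $\log e$ cannot be improved. The difficulty is that an
arbitrary filter need not have layers, or records that belong to individual
keys. It may also keep far more information during the stream than at the end,
and recompress once it knows the best model.

\subsection{The Hard Instances}

Fix $\gamma\in(0,1)$. Let $q\ge11/\gamma$ be a power of two, and set
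\[
r=q^2,\qquad\lambda=1-1/q,\qquad\epsilon_0=\lambda^r,\qquad
c=\frac1{5qr\ln(qr)} .
\]
In this section asymptotic notation refers to $m\to\infty$ with $\gamma$
fixed, and entropy and information are measured in nats. Let $m$ be a large
power of two, let $|U|=m^{10}$, let $\cD$ be uniform, and let
$1/m\le\epsilon\le\epsilon_0$.

Consider an online filter with false positive rate $\epsilon$ that makes at
most $\kappa\ge1$ inspections and never uses more than $W=cm\log|U|$ bits. By
cutting it off if necessary, we may assume that it is defined and respects
these limits on all inputs and from all memory states.

The class is a random tree of depth $r$ and degree $\Delta=\kappa m^8$. The
root is $U$. Each child of a set $B$ is an independent, uniformly random subset
of $B$ of size $\lambda|B|$. Each node has a fixed name, and all other names,
including the first, denote $\emptyset$. Thus $\zeta=O(\log(m\kappa))$.

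Choose a uniformly random path $A_0\supset A_1\supset\cdots\supset A_r$ from
the root to a leaf. The keys arrive in phases $j=0,\ldots,r-1$. Phase $j$
consists of $m/r$ independent uniform elements of $A_j$. We call
$R_j=A_j\setminus A_{j+1}$ the $j$th {\em ring}, so that
$\cD(R_j)=\lambda^j/q$.

The intuition is as follows. Keys are denser in deeper rings, so in hindsight
each step deeper saves $\log(1/\lambda)$ bits on a key. A key of phase $j$
lies, on average, about $q-1$ steps deeper than $R_j$. But when it arrives,
nothing distinguishes it from an element of $R_j$, and it must be stored as if
it were one. The loss is about $(q-1)\log(1/\lambda)$ bits, which tends to
$\log e$ as $q$ grows.

\subsection{Analyzing an Arbitrary Filter}

We first make precise that $A_{j+1}$ is unknown during phase $j$. Let
$\cH^{(j)}$ be the class obtained by replacing the node $A_{j+1}$ and all of its
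descendants by $\emptyset$. In the {\em delayed run}, inspections in phase $j$
are answered from $\cH^{(j)}$ rather than from $\cH$.

The delayed run agrees with the real run unless, for some $j$, the real run
receives a name from the subtree of $A_{j+1}$ during phase $j$. (Ties with
$\emptyset$ go to the first name, so a replaced name never wins a
minimization.) The real run up to the end of phase $j$ is independent of which
child of $A_j$ the path takes. So this happens with probability at most
$r\kappa/\Delta$. Call an execution {\em good} if the two runs agree and the
keys are distinct. It fails to be good with probability
\[
\pi\le r\kappa/\Delta+m^2/|A_r|=O(m^{-8}).
\]

Let $\omega$ consist of the class, the path, and the random tape. Given
$\omega$, the keys are independent. In the delayed run, let $Y_j$ be the memory
after phase $j$, and let $M=Y_{r-1}$ be the final memory. Let $Z$ be the set of
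elements accepted with memory $M$ and the real class. It is a function of
$(M,\omega)$. Put $z=\E[\cD(Z)]$ and $z_j=\E[\cD(Z\cap R_j)]$. Each key lies in
$Z$ except with probability $\pi$, and
\begin{equation}
\label{eq:z}
\sum_{j}z_j\le z\le\epsilon+m/|U|+\pi=(1+o(1))\epsilon .
\end{equation}

Bounding the information that a filter holds about each key in terms of the
density of its accepted set is a standard method \cite{Carter,Daisy,GuoLi}. The
point of the next lemma is that a key of phase $j$ is charged according to the
density of $Z$ in $R_j$, even though the key usually does not lie in $R_j$.

\begin{lemma}
\label{lem:late}
For every key $X$ of phase $j$,
\[
I(X;M\mid\omega)\ \ge\ \ln\frac{\cD(R_j)}{z_j+z/(qr)+O(m^{-2})}
-\frac{\ln(qr)}{2\ln m}\,I(X;Y_j\mid\omega)-o(1),
\]
where the error terms are uniform over the keys.
\end{lemma}

\begin{proof}
Write $A=A_j$, $R=R_j$, $Y=Y_j$ and $I=I(X;Y\mid\omega)$. Given $\omega$, let
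$\mu_y$ be the distribution of $X$ conditioned on $Y=y$, and let
\[
N_y=\{x\in A:\ |A|\,\mu_y(x)\ge1/m\}.
\]
For states $y$ of probability zero, put $N_y=\emptyset$. The later phases see
$X$ only through $Y$. So $X$ still has distribution $\mu_Y$ when we condition
on $(\omega,Y,M)$.

Given $(\omega,M)$, draw $n=m^4$ fresh independent samples $Y^1,\ldots,Y^n$
from the conditional distribution of $Y$. Let
\[
V=N_{Y^1}\cup\cdots\cup N_{Y^n}.
\]
We show that $V$ usually contains $X$, and that $V$ is about as sparse in all
of $A$ as $Z$ is in $R$.

\smallskip
{\em Step 1: $V$ usually contains $X$.} By the definition of $N_y$, we have
$\Pr(X\notin N_Y)\le1/m$. Let $\iota=\ln(|A|\mu_Y(X))$. Then $\E[\iota]=I$, and
the negative part of $\iota$ has expectation at most $\E[e^{-\iota}]\le1$. By
Markov's inequality,
\[
\Pr\big(|A|\mu_Y(X)>m^2\big)\le\frac{I+1}{2\ln m}.
\]
Given $(\omega,M)$, the sets $N_Y,N_{Y^1},\ldots,N_{Y^n}$ are exchangeable. The
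parts that belong to only one of them are disjoint, so
$\E|N_Y\setminus V|\le|A|/(n+1)$. Hence the probability that
$X\in N_Y\setminus V$ and $|A|\mu_Y(X)\le m^2$ is at most $m^2/(n+1)$. In all,
\begin{equation}
\label{eq:cover}
\Pr(X\notin V)\le\frac{I}{2\ln m}+o(1).
\end{equation}

{\em Step 2: $V$ is sparse.} Every point of $N_Y$ has $\mu_Y$-measure at least
$1/(m|A|)$. Therefore $\E|N_Y\setminus Z|\le m|A|\Pr(X\notin Z)\le m|A|\pi$.
Each $(\omega,M,Y^l)$ has the same distribution as $(\omega,M,Y)$, so
\begin{equation}
\label{eq:inside}
\E|V\setminus Z|/|R|\le qnm\pi=O(m^{-3}).
\end{equation}

Now condition only on the tape, the names of the nodes on the path, and
$\cH^{(j)}$. These determine $A_0,\ldots,A_j$ and the classes
$\cH^{(0)},\ldots,\cH^{(j)}$, and hence all of the sets $N_y$. Under this
conditioning, $R$ is still a uniformly random subset of $A$ of size $|A|/q$.
For a fixed $V'\subseteq A$, Hoeffding's inequality for sampling without
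replacement \cite{Hoeffding} gives
\[
\Pr\left(\frac{|V'|}{|A|}>\frac{|V'\cap R|}{|R|}+m^{-2}\right)
\le e^{-2m^{-4}|R|}=e^{-\Omega(m^6)} .
\]
There are at most $2^{(W+1)n}=2^{O(m^5\log m)}$ unions of $n$ sets $N_y$. So,
except with probability $e^{-\Omega(m^6)}$, this event occurs for none of them,
and in particular not for $V$. Since $|V\cap R|\le|Z\cap R|+|V\setminus Z|$,
(\ref{eq:inside}) yields
\begin{equation}
\label{eq:sparse}
\E|V|/|A|\le z_j/\cD(R)+O(m^{-2}).
\end{equation}

{\em Step 3: the information bound.} Define a function on $A$ by
$\phi=\one_V+\one_Z/(qr)+m^{-2}$, and let $\bar\phi$ be its average over $A$.
Given $(\omega,M)$, the set $V$ is independent of $X$. Applying Gibbs'
inequality with the distribution $\phi/(|A|\bar\phi)$, and then Jensen's
inequality,
\[
I(X;M\mid\omega)=\ln|A|-H(X\mid M,V,\omega)
\ \ge\ \E[\ln\phi(X)]-\ln\E[\bar\phi].
\]
We have $\phi\ge1$ on $V$, $\phi\ge1/(qr)$ on $Z$, and $\phi\ge m^{-2}$
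everywhere. Thus
\[
\E[\ln\phi(X)]\ge-\ln(qr)\Pr(X\notin V)-2\pi\ln m .
\]
By (\ref{eq:sparse}) and $\cD(R)\le\cD(A)\le1$,
\[
\E[\bar\phi]\le\frac{z_j+z/(qr)+O(m^{-2})}{\cD(R)} .
\]
Combining these bounds with (\ref{eq:cover}) proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $\gamma\in(0,1)$ there are $c,\epsilon_0>0$ such that the following
holds for all sufficiently large powers of two $m$. Let $|U|=m^{10}$, let $\cD$
be uniform, let $1/m\le\epsilon\le\epsilon_0$, let $\delta=\epsilon/\epsilon_0$,
and let $\kappa\ge1$. There are $\zeta=O(\log(m\kappa))$ and $s$ with this
property. For every online filter with false positive rate $\epsilon$ that
makes at most $\kappa$ inspections and never uses more than $cm\log|U|$ bits,
there are a class and a key sequence with $\OPT\le\OPT_\delta\le s$ on which
the expected size of the filter after the last insertion is at least
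\[
s+(\log e-\gamma)\,m .
\]
\end{theorem}

\begin{proof}
We use the random instance above. Let
\[
B=\ln\frac r\epsilon+\frac1r\sum_{j=0}^{r-1}\ln\cD(R_j)
=\ln\frac q\epsilon-\frac{r-1}2\ln\frac1\lambda .
\]

We first bound the size of the online filter. The keys are independent given
$\omega$. Hence the sum of $I(X;Y_j\mid\omega)$ over the keys of phase $j$ is
at most $H(Y_j)\le(W+1)\ln2=10cm\ln m+\ln 2$. It follows that the term
involving $Y_j$ in Lemma~\ref{lem:late}, averaged over all $m$ keys, is at most
$5rc\ln(qr)+o(1)=1/q+o(1)$. By (\ref{eq:z}) and $\epsilon\ge1/m$, the
denominators in the lemma average to at most $(\epsilon/r)(1+1/q+o(1))$. Using
independence again, and the concavity of the logarithm,
\[
H(M\mid\omega)\ \ge\ \sum_X I(X;M\mid\omega)\ \ge\ m\,(B-2/q-o(1)).
\]
Since $M$ is a string of length at most $W$, we have
$H(M)\le\E[|M|]\ln2+\ln(W+1)$. The real and delayed runs differ with
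probability at most $\pi$, and $\pi W=o(1)$. So the expected final size in the
real run is at least
\begin{equation}
\label{eq:online}
m\,(B-2/q-o(1))\log e
\end{equation}
bits.

We next bound the benchmark. Let $v(x)$ be the largest $k\le r$ with
$x\in A_k$, and put
\[
g(x)=\frac{\epsilon}{q+1}\,\lambda^{-v(x)} .
\]
Every set $\{g>\theta\}$ is empty or is one of the $A_k$. Also
$g\le\delta\le1$, and $\E_\cD[g]=\frac\epsilon{q+1}(r/q+1)=\epsilon$. A key of
phase $j$ has
\[
\E[v(X)]=j+\sum_{l=1}^{r-j}\lambda^l=j+(q-1)(1-\lambda^{r-j}).
\]
The average of $\lambda^{r-j}$ over the phases is at most $(q-1)/r\le1/q$, and
$\ln(1/\lambda)\ge1/q$. So the expected value of $\ln(1/g(X))$, averaged over
the keys, is at most
\[
B+\ln(1+1/q)-(1-1/q)^2\ \le\ B-1+3/q .
\]
Set $s=m(B-1+4/q)\log e$. The values $v(X)$ are independent and lie in $[0,r]$.
By Hoeffding's inequality, the cost of $g$ is at most $s$ except with
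probability $e^{-\Omega(m)}$.

Instances that have repeated keys, or on which $g$ costs more than $s$, thus
have probability $O(m^{-8})$. They contribute $o(1)$ to the expected size. By
(\ref{eq:online}), on one of the remaining instances the expected size over the
tape is at least $s+m(1-6/q-o(1))\log e$. As $q\ge11/\gamma$, this is at least
$s+(\log e-\gamma)m$ for large $m$.
\end{proof}

The upper and lower bounds meet on the same parameters. Fix $\gamma$ and a
sufficiently small $\epsilon$, take $\kappa=m$, and let $m$ grow. Then
(\ref{eq:size}) holds, $\delta=\epsilon/\epsilon_0$ satisfies the hypothesis of
Theorem~\ref{thm:fixed}, and our filters use only $O(m)$ bits. Hence neither
Theorem~\ref{thm:upper} nor Theorem~\ref{thm:fixed} holds with a constant
smaller than $\log e$. By Section~\ref{sec:additional}, a filter that is told
the path in advance comes within an arbitrarily small number of bits per key of
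$s$. So the gap separates actual data structures, and is not an artifact of an
idealized benchmark.

\section{Conclusion}

We have shown that a learned Bloom filter can be trained on its own insertions,
in any order, without a stored copy of the keys. The worst-case price is
asymptotically exactly $\log_2 e$ bits per key. This also gives a precise form
to the remark in \cite{Mitz} that re-learning needs the original set. To come
within $1.45$ bits per key of the best model, one needs nothing beyond the
filter. To guarantee any constant below $\log_2 e$, a black-box filter needs
working memory within a constant factor of the size of the key set itself.

Some questions remain open. Our lower bound does not cover filters that exploit
the internal structure of a particular class, or that enumerate it, and for
simple classes the price may be lower. We also do not know whether a constant
price is possible when keys can be deleted, since our construction relies on a
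learned function that only grows.

\end{document}
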